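\documentclass[12pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{mathtools}
\usepackage{hyperref}
\usepackage{indentfirst}
\usepackage{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newtheorem*{main}{Main Theorem}

\DeclarePairedDelimiter\abs{\lvert}{\rvert}
\DeclarePairedDelimiter\floor{\lfloor}{\rfloor}
\DeclareMathOperator{\E}{\mathbb{E}}

\renewcommand{\ge}{\geqslant}
\renewcommand{\le}{\leqslant}

\title{Tomaszewski's problem beyond unit variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Let $m$ be a positive integer, and let $v_1, \dots, v_n$ be numbers in $[-1,1]$ with $\sum v_i^2 \le (m+1)/2$.
Then the proportion of the sums $\sum \pm v_i$ that lie in $[-1,1]$ is at least $\binom{2m}{m} 4^{-m}$.
The case $m = 1$ is Tomaszewski's conjecture, proved by Keller and Klein.
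We prove all the cases $m \ge 2$ by an elementary argument.
This determines the exact minimum proportion, for weights in $[-1,1]$, at every variance greater than~$1$.
The minimum is always attained by equal weights.
\end{abstract}

\section{Introduction}

Given real weights $v_1, \dots, v_n$, form all $2^n$ sums $S = \pm v_1 \pm \dots \pm v_n$.
What proportion of them must lie in $[-1,1]$?
Tomaszewski (see Guy~\cite{Guy}) asked whether the answer is $\frac12$ when the variance $V = \sum v_i^2$ equals~$1$.

Holzman and Kleitman~\cite{HK} obtained the lower bound~$\frac38$.
Building on a stopping-time argument of Ben-Tal, Nemirovski, and Roos~\cite{BNR}, Boppana and Holzman~\cite{BH} reached~$\frac{13}{32}$, and Boppana, Hendriks, and van Zuijlen~\cite{BHZ} reached~$0.427685$.
Dvo\v{r}\'ak, van Hintum, and Tiba~\cite{DHT} raised the bound to~$0.46$, and Keller and Klein~\cite{KK} proved that the answer is indeed~$\frac12$.

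The question makes sense for every variance, provided that $\abs{v_i} \le 1$ for all~$i$.
(This condition is automatic when $V \le 1$. Without it, a single weight would give the proportion~$0$.)
For $V > 1$, the minimum proportion is known to have order $V^{-1/2}$; see~\cite[Section~2.4]{KK}.
We know of no earlier sharp bound at any such variance.
The parallel question in which $n$ is prescribed instead of~$V$ is the reverse Littlewood--Offord problem.
For real weights, its asymptotic answer $\sqrt{2/(\pi n)}$ is due to S\'ark\"ozy and Szemer\'edi; see Beck~\cite{Beck} and Hollom, Portier, and Souza~\cite{HPS}.

In this paper we solve Tomaszewski's problem for every $V > 1$.
By a \emph{random sign} we mean a random variable that equals $+1$ or~$-1$, each with probability~$\frac12$.
For an integer $m \ge 0$, put
\[
  u_m = \binom{2m}{m} 4^{-m} .
\]

\begin{main}
Let $m$ be a positive integer.
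Suppose that $v_1, \dots, v_n \in [-1,1]$ satisfy $\sum_{i=1}^n v_i^2 \le (m+1)/2$.
Let $S = \sum_{i=1}^n a_i v_i$, where $a_1, \dots, a_n$ are independent random signs.
Then
\[
  \Pr[ \abs{S} \le 1 ] \ge u_m .
\]
For each $V$ with $m/2 < V \le (m+1)/2$, equality holds for $2m$ equal weights whose squares sum to~$V$.
\end{main}

Thus the minimum is a step function of the variance:
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|ccccc}
  V & (\frac12, 1] & (1, \frac32] & (\frac32, 2] & (2, \frac52] & \cdots \\ \hline
  \min \Pr[\abs{S} \le 1] & \frac12 & \frac38 & \frac5{16} & \frac{35}{128} & \cdots
\end{array}
\]
For large~$V$ it is asymptotic to $1/\sqrt{2 \pi V}$, which is half of the Gaussian value.
The first step is the theorem of Keller and Klein, and we do not reprove it.
Our proof of the other steps uses neither their theorem nor a computer.

The stopping-time arguments of~\cite{BNR,BH,BHZ} add terms until the partial sum is close to~$\pm 1$, and then estimate the remainder.
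We instead regard the stopped sum as a new weight, and start again.
This replaces the given weights by a short random list of weights, without changing the expected variance.
A sharp bound in terms of the number of weights then applies.
Section~\ref{sec:merge} sets up this method, and Section~\ref{sec:main} proves the Main Theorem.
Section~\ref{sec:more} gives a sharp bound for symmetric random variables in $[-1,1]$, and a bound for weights of size at most~$1/k$ that is asymptotically sharp as $V \to \infty$.

\section{Merging weights} \label{sec:merge}

Let $U$ be the function on $[0,\infty)$ that interpolates linearly between the values $U(m) = u_m$.
The differences $u_m - u_{m+1} = u_m/(2m+2)$ are positive and decreasing, so $U$ is decreasing and convex.

Changing the sign of a weight does not affect the distribution of~$S$.
We therefore work with \emph{lists}, meaning finite multisets of numbers in $[0,1]$.
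For a list~$L$, let $N(L)$ be the number of its entries, let $V(L)$ be the sum of their squares, and let $P(L)$ be the probability that their randomly signed sum lies in $[-1,1]$.
We write $B_j$ for a sum of $j$ independent random signs.

If $Y$ is a symmetric random variable and $0 \le x \le r$, then
\begin{equation} \label{eq:shift}
  \Pr[ \abs{Y \pm x} \le r ] = \tfrac12 \Pr[ \abs{Y} \le r + x ] + \tfrac12 \Pr[ \abs{Y} \le r - x ]
\end{equation}
for either choice of sign.
Indeed, the intervals $[-r-x, r-x]$ and $[-r+x, r+x]$ are equally likely to contain~$Y$, and the right side involves their union and their intersection.

We begin with a bound in terms of the number of weights.
It is the exact form of the S\'ark\"ozy--Szemer\'edi estimate, and we claim no novelty for it.
The induction is in the style of Kleitman~\cite{Kleitman}.

\begin{lemma} \label{lemma:count}
Every list $L$ satisfies $P(L) \ge u_{\floor{N(L)/2}}$.
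\end{lemma}

\begin{proof}
The empty list has $P(L) = 1$.
For integers $n \ge 1$ and $k \ge 0$, put $f_n(k) = \Pr[-k < B_{n-1} \le k]$.
Taking a union and an intersection as above, we find that
\[
  f_n(k) = \tfrac12 f_{n-1}(k+1) + \tfrac12 f_{n-1}(k-1) \qquad (n \ge 2,\ k \ge 1).
\]
We claim that a randomly signed sum $S$ of $n$ weights in $[0,b]$ satisfies $\Pr[\abs{S} \le kb] \ge f_n(k)$.
This is clear if $k = 0$ or $n = 1$.
Otherwise, we may lower $b$ until it equals the largest weight.
Let $Y$ be the signed sum of the other $n-1$ weights.
By~\eqref{eq:shift} and induction on~$n$,
\[
  \Pr[\abs{S} \le kb] = \tfrac12 \Pr[\abs{Y} \le (k+1)b] + \tfrac12 \Pr[\abs{Y} \le (k-1)b] \ge f_n(k).
\]
Now take $b = k = 1$, and observe that $f_n(1) = u_{\floor{n/2}}$.
\end{proof}

Suppose that two entries $x$ and $y$ of a list satisfy $x + y \le 1$.
To \emph{merge} them is to toss a fair coin and replace the pair by the single entry $x + y$ or $\abs{x-y}$, according to the outcome.
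The result is again a list.
(Splitting a pair of terms into its sum and its difference is a familiar device; see, for example, the pairing argument in~\cite{HJNS}.)

A \emph{reduction} of $L$ is a random list obtained from~$L$ by a sequence of merges.
The choice of each merge, and the decision to stop, may depend on the earlier coin tosses.
Define
\[
  \kappa(L) = \min \E \floor{N(L')/2},
\]
where the minimum is over the finitely many reductions $L'$ of~$L$.
Since a reduction can be continued, we have $\kappa(L) \le \E \kappa(L')$ for every reduction~$L'$.
We will often use the fact that
\begin{equation} \label{eq:pair}
  x + y > 1 \quad \text{implies} \quad x^2 + y^2 > \tfrac12 .
\end{equation}

\begin{lemma} \label{lemma:merge}
Every reduction $L'$ of a list $L$ satisfies $\E P(L') = P(L)$ and $\E V(L') = V(L)$.
Furthermore,
\[
  P(L) \ge U(\kappa(L)) \qquad \text{and} \qquad \kappa(L) \le 2 V(L).
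\]
\end{lemma}

\begin{proof}
If $a$ and $a'$ are independent random signs, then $ax + a'y = a(x + aa'y)$, and $aa'$ is a random sign independent of~$a$.
So a merge preserves $P$ on average.
It also preserves $V$ on average, because $(x+y)^2 + (x-y)^2 = 2x^2 + 2y^2$.
This proves the first assertion.

For a reduction $L'$ that attains $\kappa(L)$, Lemma~\ref{lemma:count} and Jensen's inequality give
\[
  P(L) = \E P(L') \ge \E U( \floor{N(L')/2} ) \ge U(\kappa(L)).
\]

For the last assertion, merge until no merge is possible.
Any two entries of the resulting list $L'$ have sum greater than~$1$.
Grouping the entries in pairs and using~\eqref{eq:pair}, we get $\floor{N(L')/2} \le 2V(L')$.
Now take expectations.
\end{proof}

It follows that every list satisfies
\begin{equation} \label{eq:easy}
  P(L) \ge U(2V(L)).
\end{equation}
When $V(L) \le 1$, this is already the Holzman--Kleitman bound~$\frac38$.
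In general, \eqref{eq:easy} gives the bound $u_m$ for variances up to~$m/2$.
The Main Theorem says that the same bound persists up to $(m+1)/2$.

\section{Proof of the sharp bound} \label{sec:main}

For $m = 1$ we quote the following result~\cite[Theorem~1.2]{KK}, rescaled to allow variances less than~$1$.

\begin{theorem}[Keller and Klein] \label{thm:KK}
If $V(L) \le 1$, then $P(L) \ge \frac12$.
\end{theorem}

For $m \ge 2$, our plan is to show that $\kappa(L) \le m$, except for one family of lists that we treat directly.

We first need a more economical way of merging.
Given a level $\ell \in [\frac12, 1/\sqrt2\,]$, call an entry \emph{small} if it is at most $1 - \ell$, \emph{full} if it exceeds~$\ell$, and \emph{medium} otherwise.
A small entry can be merged with any entry that is not full.
Define
\[
  N_\ell(L) =
  \begin{cases}
    N(L) & \text{if some entry of $L$ is not full,} \\
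    N(L) + 1 & \text{otherwise.}
  \end{cases}
\]
So if a small entry is added to~$L$, at most one merge brings the length to $N_\ell(L)$.
Note also that adding any entry to~$L$ increases $N_\ell(L)$ by at most~$1$.

\begin{lemma} \label{lemma:pack}
Let $\frac12 \le \ell \le 1/\sqrt2$, and let $L$ be a list.
Suppose that one of the following holds:
\begin{enumerate}
\item[(a)] $L$ has at most two medium entries;
\item[(b)] $\ell = \frac23$, and after the largest entry of $L$ is deleted, any two entries have sum at most~$1$.
\end{enumerate}
Then $L$ has a reduction $L'$ with $\E N_\ell(L') \le 1 + V(L)/\ell^2$.
\end{lemma}

\begin{proof}
Assume~(a).
As long as possible, merge a small entry with the largest other entry that is not full.
Such a merge can increase the number of medium entries only from zero to one, so this number stays at most two.
When we stop, either at most one entry is not full, or exactly two are not full and both are medium.
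In the latter case, merge these two if their sum is at most~$1$.

Let $L'$ be the resulting list, and let $J$ be its number of full entries.
If at most one entry is not full, then $N_\ell(L') = J + 1$ and $V(L') \ge J\ell^2$.
Otherwise $N_\ell(L') = J + 2$, and \eqref{eq:pair} gives $V(L') \ge J \ell^2 + \frac12 \ge (J+1)\ell^2$.
Either way, $N_\ell(L') \le 1 + V(L')/\ell^2$.
Now take expectations.

Assume~(b).
Set the largest entry aside, and merge the other medium entries in disjoint pairs, leaving at most one unpaired.
The sum of two numbers in $(\frac13, \frac23]$ is full, and their difference is small.
So the new list satisfies~(a), and its expected variance is~$V(L)$.
\end{proof}

The next lemma is the heart of the proof.
In two of its three cases, we save a coin toss for the end in order to randomize the parity of the length.
The gain comes from the identity
\begin{equation} \label{eq:parity}
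  \floor{j/2} + \floor{(j+1)/2} = j .
\end{equation}

\begin{lemma} \label{lemma:base}
Let $L$ be a list with entries $v_1 \ge \dots \ge v_n$, where $n \ge 6$.
If $V(L) \le \frac32$ and $v_4 + v_5 \le 1$, then $\kappa(L) \le 2$.
\end{lemma}

\begin{proof}
Put $\gamma = 1 - 1/\sqrt2 = 0.2928\ldots$, and note that $\gamma^2 > \frac1{12}$.

\medskip
\noindent\emph{Case 1: $v_4 \le \gamma$.}
Take $\ell = 1/\sqrt2$, so that $v_4, \dots, v_n$ are small.
If $v_1$, $v_2$, $v_3$ are all medium, merge $v_4, v_5, \dots$ into the first entry one at a time, until that entry ceases to be medium or only three entries remain.
Otherwise do nothing.
Call the result~$L'$.

If $L'$ has at most two medium entries, then Lemma~\ref{lemma:pack}(a) gives $\kappa(L') \le \frac12 + V(L')$.
If not, then $L'$ has length three, and Lemma~\ref{lemma:merge} gives
\[
  \kappa(L') \le \min\{1, 2V(L')\} \le \tfrac12 + V(L').
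\]
Hence $\kappa(L) \le \frac12 + V(L) \le 2$.

\medskip
\noindent\emph{Case 2: $v_4 > \gamma$ and $v_3 + v_4 \le 1$.}
Let $R$ be the list obtained by deleting $v_3$ and~$v_4$.
It is enough to find a level $\ell$ at which $v_3 - v_4$ is small, and a reduction $R'$ of~$R$ with
\begin{equation} \label{eq:four}
  \E N_\ell(R') \le 4 .
\end{equation}
To see this, carry out the reduction and then merge $v_3$ with~$v_4$.
If the outcome is their sum, the total length is at most $N_\ell(R') + 1$.
If it is their difference, at most one more merge brings the length to $N_\ell(R')$.
By~\eqref{eq:parity}, we get $\kappa(L) \le \frac12 \E N_\ell(R') \le 2$.

Suppose first that $v_3 - v_4 \le \frac13$, and take $\ell = \frac23$.
If $v_2 + v_5 \le 1$, then Lemma~\ref{lemma:pack}(b) applies to~$R$.
Since $V(R) \le \frac32 - 2\gamma^2 < \frac43$, it gives~\eqref{eq:four}.
If $v_2 + v_5 > 1$, then $v_1 > 1 - v_4$, and so
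\[
  v_1^2 + v_3^2 + v_4^2 \ge (1 - v_4)^2 + 2v_4^2 \ge \tfrac23 .
\]
We leave $v_1$ alone and apply Lemma~\ref{lemma:pack}(b) to $(v_2, v_5, \dots, v_n)$, whose variance is at most~$\frac56$.
This gives $\E N_\ell(R') \le 2 + \frac94 \cdot \frac56 < 4$.

Suppose next that $v_3 - v_4 > \frac13$, and take $\ell = \frac12$.
The difference is small, because $v_3 - v_4 \le 1 - 2v_4 < \frac12$.
We have $v_3 > \gamma + \frac13 > \frac58$, so the variance of $(v_5, \dots, v_n)$ is at most
\[
  \tfrac32 - 3 \cdot \tfrac{25}{64} - \tfrac1{12} < \tfrac14 .
\]
At this level no entry is medium.
We leave $v_1$ and $v_2$ alone and apply Lemma~\ref{lemma:pack}(a) to $(v_5, \dots, v_n)$.
This gives $\E N_\ell(R') \le 3 + 4 \cdot \frac14 = 4$.

\medskip
\noindent\emph{Case 3: $v_3 + v_4 > 1$.}
Put $d = v_3 + v_4 - 1$.
The four largest entries have sum at least $2(1+d)$, so
\begin{equation} \label{eq:head}
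  v_1^2 + v_2^2 + v_3^2 + v_4^2 \ge (1+d)^2 .
\end{equation}
In particular, $d < \frac14 < \gamma$.

Consider any list made up of $v_3$, $v_4$, an entry~$t$, and a further list~$R$, where
\begin{equation} \label{eq:window}
  d \le t \le \min\{v_4, 1 - v_4\}
\end{equation}
and $R$ has a reduction $R'$ with
\begin{equation} \label{eq:three}
  \E N(R') \le 3 .
\end{equation}
We claim that such a list has $\kappa \le 2$.
Reduce $R$ to~$R'$, and merge $v_4$ with~$t$.
If the outcome is $v_4 - t$, merge it with~$v_3$.
Both merges are allowed by~\eqref{eq:window}.
Given~$R'$, the final length is equally likely to be $N(R') + 1$ or $N(R') + 2$.
So \eqref{eq:parity} gives $\kappa \le \frac12(\E N(R') + 1) \le 2$, as claimed.

Suppose first that $v_5 \ge d$.
Then $t = v_5$ satisfies~\eqref{eq:window}, by the hypothesis $v_4 + v_5 \le 1$.
The list $R = (v_1, v_2, v_6, \dots, v_n)$ has $V(R) \le 1 - t^2$, by~\eqref{eq:pair}.
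If $t \le \frac13$, take $\ell = \min\{1 - t, 1/\sqrt2\,\}$.
Then $v_6, \dots, v_n$ are small and $1 - t^2 \le 2\ell^2$, so Lemma~\ref{lemma:pack}(a) gives~\eqref{eq:three}.
If $t > \frac13$, then $V(R) < \frac89$.
Moreover $v_2 + v_6 \le 1$, since otherwise the pairs $(v_1,v_5)$, $(v_2,v_6)$, and $(v_3,v_4)$ would all have sums greater than~$1$, forcing $V(L) > \frac32$.
So Lemma~\ref{lemma:pack}(b) gives~\eqref{eq:three}.

Suppose next that $v_5 < d$.
Here we run a walk until it reaches the excess~$d$, an idea from Keller and Klein's treatment of two large weights~\cite[Section~5]{KK}.
Start with $t = v_5$, and merge $v_6, v_7, \dots$ into this entry one at a time, as long as $t < d$.
These merges are allowed because $2d < 1$.
If $t$ never reaches~$d$, we end with a list of five entries, which has $\kappa \le 2$.

Otherwise we stop with $d \le t < d + v_6$.
Let $R$ consist of $v_1$, $v_2$, and the unused entries among $v_6, \dots, v_n$.
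Then $V(R) \le 1$, and the unused entries are less than~$\gamma$.
So Lemma~\ref{lemma:pack}(a), with $\ell = 1/\sqrt2$, gives~\eqref{eq:three}.
It remains to check the upper bounds in~\eqref{eq:window}.
Since $3v_3^2 \le \frac32$, we have $v_6 < \gamma \le 1 - v_3$, and so $t < d + 1 - v_3 = v_4$.
For the other bound, we show that
\begin{equation} \label{eq:six}
  v_6 \le \tfrac12 (1 - 3d).
\end{equation}
If $d \le \frac15$, this follows from $v_6 < d$.
If $\frac15 < d < \frac14$, it follows from~\eqref{eq:head}, because
\[
  4v_6^2 \le 2(v_5^2 + v_6^2) \le 3 - 2(1+d)^2 = (1-3d)^2 - d(11d - 2) \le (1-3d)^2 .
\]
As $v_4 \le \frac12(1+d)$, inequality~\eqref{eq:six} gives $v_4 + t < v_4 + d + v_6 \le 1$.
Thus every list at which the walk can stop has $\kappa \le 2$, and hence $\kappa(L) \le 2$.
\end{proof}

Unlike the probability~$P$, the quantity $\kappa$ is easy to control when two entries are added: it grows by at most~$1$.
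This allows an induction on~$m$.

\begin{lemma} \label{lemma:induct}
Let $m \ge 2$ be an integer, and let $L$ be a list with entries $v_1 \ge \dots \ge v_n$, where $n \ge 2m+2$.
If $V(L) \le (m+1)/2$ and $v_{2m} + v_{2m+1} \le 1$, then $\kappa(L) \le m$.
\end{lemma}

\begin{proof}
The case $m = 2$ is Lemma~\ref{lemma:base}, so let $m \ge 3$.
If $v_1 + v_2 > 1$, then by~\eqref{eq:pair} the list $R = (v_3, \dots, v_n)$ satisfies the hypotheses for $m-1$.
Leaving $v_1$ and $v_2$ alone, we get $\kappa(L) \le 1 + \kappa(R) \le m$.
If $v_1 + v_2 \le 1$, then Lemma~\ref{lemma:pack}(b) gives
\[
  \kappa(L) \le \frac12 + \frac98 V(L) \le \frac{9m + 17}{16} \le m . \qedhere
\]
\end{proof}

The remaining lists consist of an odd number of entries near~$\frac12$, together with a tail of small variance.
For them we estimate the probability directly.

\begin{lemma} \label{lemma:odd}
Let $m \ge 2$ be an integer, and let $L$ be a list with entries $v_1 \ge \dots \ge v_n$, where $n \ge 2m+2$.
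If $V(L) \le (m+1)/2$ and $v_{2m} + v_{2m+1} > 1$, then $P(L) > u_m$.
\end{lemma}

\begin{proof}
For $i \le 2m+1$, write $v_i = \frac12 + \delta_i$.
Any two of the $\delta_i$ have a positive sum, and hence so does any larger collection of them.
Let $D$ be the sum of all the~$\delta_i$.
Write $S = X + Y$, where $X$ is the signed sum of the first $2m+1$ entries.
Since $v_i^2 \ge \frac14 + \delta_i$, the variance $\tau$ of~$Y$ satisfies
\[
  0 \le \tau \le \tfrac14 - D \le \bigl(\tfrac12 - D\bigr)^2 .
\]

The event $a_1 + \dots + a_{2m+1} = \pm 1$ has probability $2u_{m+1}$.
Fix signs $a_1, \dots, a_{2m+1}$ for which it occurs.
Each of the values $+1$ and $-1$ appears at least twice among them.
So $\sum a_i \delta_i$ is the difference of two positive numbers whose sum is~$D$, and $x = \abs{X}$ lies within $D$ of~$\frac12$.
Consequently $x \le \frac34$, and
\[
  1 - x \ge \tfrac12 - D \ge \sqrt{\tau}, \qquad 1 + x \ge \tfrac32 - D \ge 3\sqrt{\tau} .
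\]
Applying \eqref{eq:easy} to the weights of $Y/(1-x)$, we get $\Pr[\abs{Y} \le 1-x] \ge \frac38$.
Chebyshev's inequality gives $\Pr[\abs{Y} \le 1+x] \ge \frac89$.
By~\eqref{eq:shift}, it follows that
\[
  P(L) \ge \Bigl( \frac38 + \frac89 \Bigr) u_{m+1} > \frac65 \, u_{m+1} \ge \frac{2m+2}{2m+1} \, u_{m+1} = u_m . \qedhere
\]
\end{proof}

We can now put the pieces together.

\begin{proof}[Proof of Main Theorem]
The case $m = 1$ is Theorem~\ref{thm:KK}, so let $m \ge 2$.
After changing signs, appending zeros, and reordering, we may assume that the weights form a list $L$ with $v_1 \ge \dots \ge v_n$ and $n \ge 2m+2$.
If $v_{2m} + v_{2m+1} > 1$, apply Lemma~\ref{lemma:odd}.
Otherwise Lemmas~\ref{lemma:merge} and~\ref{lemma:induct} give $P(L) \ge U(\kappa(L)) \ge u_m$.

For the equality statement, let $m/2 < V \le (m+1)/2$, and take $2m$ weights equal to $b = \sqrt{V/(2m)}$.
Then $\frac12 < b < 1$.
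Every signed sum is a multiple of~$2b$, so $\abs{S} \le 1$ exactly when $S = 0$.
This event has probability~$u_m$.
\end{proof}

\section{Further bounds} \label{sec:more}

If we fix the variance and vary the interval, the Main Theorem yields the best constant in the linear small-ball estimate that appears in~\cite[Section~2.4]{KK}.

\begin{corollary}
Suppose that $\sum_{i=1}^n v_i^2 = 1$ and $\max_i \abs{v_i} \le t \le 1$.
Then the randomly signed sum $S$ satisfies $\Pr[\abs{S} \le t] \ge \frac38 t$.
The constant $\frac38$ cannot be increased.
\end{corollary}

\begin{proof}
For $t = 1$, use~\eqref{eq:easy}.
For $t < 1$, choose $m \ge 2$ with $m/2 < t^{-2} \le (m+1)/2$.
The Main Theorem gives $\Pr[\abs{S} \le t] \ge u_m \ge t \, u_m \sqrt{m/2}$.
The sequence $u_m \sqrt{m/2}$ is increasing, because $(2m+1)^2 > 4m(m+1)$, and it equals $\frac38$ at $m = 2$.
For sharpness, take four weights equal to~$\frac12$ and let $t$ increase to~$1$.
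\end{proof}

Next we allow the weights to be random.
In that setting the step function disappears, and the simple bound~\eqref{eq:easy} is the exact answer.

\begin{theorem}
Let $X_1, \dots, X_n$ be random variables with values in $[-1,1]$ whose joint distribution is invariant under changing the sign of any one of them.
Let $S$ be their sum, and let $V$ be its variance.
Then
\[
  \Pr[\abs{S} \le 1] \ge U(2V).
\]
With $n$ unrestricted, this bound is best possible for every~$V$.
If $2V$ is an integer, it is best possible even for independent variables.
\end{theorem}

\begin{proof}
The sum $S$ has the distribution of $\sum a_i \abs{X_i}$, where the random signs $a_i$ are independent of each other and of the~$X_i$.
In particular, $V = \E \sum X_i^2$.
Condition on the $\abs{X_i}$, apply~\eqref{eq:easy}, and use the convexity of~$U$.

For sharpness, let $\frac12 < b \le 1$.
Let $M$ be a random variable, independent of the signs, that has mean $V/(2b^2)$ and is supported on two consecutive nonnegative integers.
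Put $X_i = b a_i$ for $i \le 2M$, and $X_i = 0$ otherwise.
Then $S$ has variance~$V$, and $\Pr[\abs{S} \le 1] = U(V/(2b^2))$.
This tends to $U(2V)$ as $b$ decreases to~$\frac12$.

If $V = m/2$, take instead $2m$ independent variables, each equal to $b$ or $-b$ with probability $1/(8b^2)$ apiece, and to $0$ otherwise.
Again $S$ has variance~$V$, and $\Pr[\abs{S} \le 1]$ tends to~$u_m$.
\end{proof}

Finally, we ask how much is gained when the weights are smaller.
For weights of size at most~$1/k$ and large variance, the minimum is asymptotic to $k/(k+1)$ times the Gaussian value.

\begin{theorem}
Let $k$ be a positive integer.
Suppose that $\abs{v_i} \le 1/k$ for all~$i$, and let $V = \sum_{i=1}^n v_i^2$.
Then the randomly signed sum $S$ satisfies
\[
  \Pr[\abs{S} \le 1] \ge \frac{k}{k+1} \sqrt{\frac{2}{\pi (V + 3)}} \, .
\]
For fixed $k$ and $V \to \infty$, equal weights attain this bound up to a factor $1 + o(1)$.
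\end{theorem}

\begin{proof}
We may assume that the weights form a list~$L$.
Put $\ell = k/(k+1)$.
Let $L_1$ consist of the entries greater than $1/(k+1)$, and $L_2$ of the others.

Take the entries of $L_1$ in decreasing order, and merge them in batches.
A batch that has absorbed $w_1 \ge \dots \ge w_j$ has the value $\abs{a_1 w_1 + \dots + a_j w_j}$, where $a_1 = 1$ and the other $a_i$ are independent random signs given by the coin tosses.
Write $T_i = a_1 + \dots + a_i$.
We close the batch as soon as $\abs{T_j} = k$, and then start a new one.
Until the batch is closed, and at the moment of closing, summation by parts gives
\[
  \abs[\Big]{\sum_{i \le j} a_i w_i} = \abs[\Big]{T_j w_j + \sum_{i < j} T_i (w_i - w_{i+1})} \le k w_1 \le 1 .
\]
This holds for both outcomes of each coin toss, so all the merges are allowed.

Let $J$ be the number of closed batches, and let $T$ be the sum of the signs in the open batch (zero if it is empty).
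Each entry increases $k^2 J + T^2$ by $1$ on average.
At the end, therefore, $k^2 \E J \le N(L_1) \le (k+1)^2 V(L_1)$.
So $L_1$ has a reduction of expected length at most $1 + V(L_1)/\ell^2$.

Merge the entries of $L_2$ in batches too, closing a batch when its value exceeds~$\ell$.
These merges are allowed because the entries are at most $1 - \ell$.
At most one of the resulting entries fails to exceed~$\ell$, so by Lemma~\ref{lemma:merge} the expected length is at most $1 + V(L_2)/\ell^2$.
Altogether, $\kappa(L) \le 1 + V/(2\ell^2)$.

Wallis's inequality says that $U(x) \ge (\pi(x + \frac12))^{-1/2}$ when $x$ is a nonnegative integer.
The right side is convex, so the inequality holds for all $x \ge 0$.
By Lemma~\ref{lemma:merge},
\[
  P(L) \ge U\Bigl( 1 + \frac{V}{2\ell^2} \Bigr) \ge \ell \sqrt{\frac{2}{\pi (V + 3\ell^2)}} \ge \ell \sqrt{\frac{2}{\pi (V + 3)}} \, .
\]

For sharpness, let $n$ be the largest integer less than $(k+1)^2 V$ with the same parity as $k+1$, and take $n$ weights equal to $\sqrt{V/n}$.
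For large~$V$ they lie in $(\frac1{k+1}, \frac1k]$.
Then $\abs{S} \le 1$ exactly when $\abs{B_n} \le k - 1$.
This allows $k$ values of~$B_n$, each of probability $(1 + o(1))\sqrt{2/(\pi n)}$, and $n = (1 + o(1))(k+1)^2 V$.
\end{proof}

\end{document}
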